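\documentclass[12pt,leqno]{amsart}
\usepackage{amsmath,amssymb}
\newcommand{\R}{{\mathbb R}}
\newcommand{\Var}{{\rm Var}}
\newcommand{\HH}{{\mathcal H}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{example}[lemma]{Example}
\newtheorem{remark}[lemma]{Remark}

\begin{document}
\title[Efficiency of Change-Point Tests for LRD Data]
{Efficiency of Change-Point Tests for Long-Range Dependent Data at Small Levels and Fixed Shifts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We compare the sample sizes that the CUSUM test and the Wilcoxon change-point test need to detect a level shift in long-range dependent noise. Dehling, Rooch and Taqqu found the asymptotic relative efficiency (ARE) for fixed error probabilities and a vanishing shift. We determine the ARE for a shift of fixed height as the level tends to zero. We also prove that their formula holds uniformly in the level, under a growth condition whose exponent is sharp. For Gaussian data their ARE equals $1$. We show that for a change in the middle of the sample the Wilcoxon test is in fact strictly more efficient at every fixed height. As the height grows, the ARE tends to an explicit constant, which for fractional Gaussian noise no test can exceed.
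\end{abstract}
\maketitle
\tableofcontents

\section{Introduction}
A change-point test has to tell a real shift in level from the slow excursions that dependent noise produces by itself. Two such tests are usually compared through the numbers of observations they need to detect a shift of height $h$ at level $\alpha$ with power $\beta$. For independent data, the ratio of these numbers is understood in several limits. One may let $h\to0$, following Pitman, or $\alpha\to0$, following Bahadur (1967). Chernoff (1952) lets both error probabilities vanish, while Wieand (1976) and Kallenberg (1983) let both $\alpha$ and $h$ become small. The Bahadur efficiency of rank tests for a change-point in independent data was studied by Praagman (1988).

For long-range dependent (LRD) data, to our knowledge only the first of these limits has been treated. Dehling, Rooch and Taqqu (2017, Theorem~4.2) consider noise $G(\xi_i)$, where $(\xi_i)$ is Gaussian with covariances of order $k^{-D}$. They show that for fixed $\alpha,\beta$ and $h\to0$, the asymptotic relative efficiency (ARE) of the Wilcoxon change-point test with respect to the CUSUM test is
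\begin{equation}
 e_0=\left(\frac{|a_1|\int_\R f^2(x)\,dx}{|\int_\R J_1(x)\,dF(x)|}\right)^{2/D}.
\label{eq:e0}
\end{equation}
Here $F$ and $f$ are the distribution function and the density of the noise, $a_1=E(\xi_1G(\xi_1))$, and $J_1(x)=E(\xi_11_{\{G(\xi_1)\le x\}})$. For Gaussian data, $e_0=1$, which parallels a finding of Beran (1991) on M-estimators. Local alternatives have also been studied by Betken (2016) for a self-normalized Wilcoxon test, by Tewes (2017) for Kolmogorov--Smirnov and Cram\'er--von Mises tests, and by Betken and Wendler (2022) for general rank tests. In the last two papers the ARE for a shift in Gaussian data is again $1$. Thus the local theory cannot separate these tests in the Gaussian case.

In this paper we compute the ARE for a shift of fixed height when $\alpha\to0$. The power may be fixed, or the error of the second kind may vanish like a power of $\alpha$. The result is explicit up to a variational problem, and (\ref{eq:e0}) is its limit as $h\to0$. We prove moreover that the ratio of sample sizes converges to (\ref{eq:e0}) uniformly over all small levels; see Theorem~\ref{th:are}. These statements require that $G$ grow at most like $|x|^{p_0}$ for some $p_0<2/D$. The exponent $2/D$ is sharp: for monotone $G$ growing like a higher power, the ARE is infinite at every fixed height (Theorem~\ref{th:heavy}).

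For Gaussian data, the tie is broken in an unexpected direction. If the change occurs in the middle of the sample and the power is fixed, the ARE is strictly larger than $1$ for every $h>0$ and every $D$. Its limit as $h\to\infty$ has a closed form, and is about $1.17$ for $D=0.6$ and $29$ for $D=0.2$. For fractional Gaussian noise this limit is the Neyman--Pearson bound. We also find the positions of the change at which the Wilcoxon test is better for small $h$; see Theorem~\ref{th:gauss}.

The proofs rest on large deviation principles for the two statistics. Under strong dependence, rare events are caused by a slowly varying displacement of the Gaussian process. This idea is due to Bolthausen and Deuschel (1993), who studied Gaussian fields on $\mathbb Z^d$, $d\ge3$. Large deviations for partial sums of LRD linear processes were obtained by Ghosh and Samorodnitsky (2009). We need to handle a rank statistic, at all scales of deviations and without any assumption on the spectrum. To this end we prove an exponential counterpart of the reduction principle of Dehling and Taqqu (1989), using an inequality of Chen, Dafnis and Paouris (2015).

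We now describe the model. Let $(\xi_i)_{i\ge1}$ be a stationary Gaussian process with standard normal marginals and autocovariance function
\begin{equation}
 \rho(k)=k^{-D}L(k),\quad k\ge1,
\label{eq:acf}
\end{equation}
where $0<D<1$ and $L$ is slowly varying. Let $G$ be measurable with $E(G^2(\xi_1))<\infty$, and suppose that the distribution function $F$ of $G(\xi_1)$ is continuous. Fix $0<\tau<1$. Under $P_h$, $h\ge0$, the observations are
\[
 X_i=\mu+G(\xi_i)+h\,1_{\{i>[n\tau]\}},\quad i=1,\ldots,n,
\]
with $\mu$ unknown. The hypothesis is $h=0$. As in the derivation of (\ref{eq:e0}), we use the one-sided statistics
\begin{align*}
 C_n&=\frac1{n^2}\max_{0\le k\le n}\sum_{i=1}^k\sum_{j=k+1}^n(X_j-X_i),\\
 W_n&=\frac1{n^2}\max_{0\le k\le n}\sum_{i=1}^k\sum_{j=k+1}^n\Big(1_{\{X_i\le X_j\}}-\frac12\Big).
\end{align*}
The letter $T$ stands for either $C$ or $W$. The test of level $\alpha$ rejects when $T_n$ exceeds $q_{T,n}(\alpha)=\min\{x:P_0(T_n>x)\le\alpha\}$. The sample size it needs is
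\begin{equation}
 n_T=n_T(\alpha,\beta,h)=\min\{N:\ P_h(T_n>q_{T,n}(\alpha))\ge\beta\mbox{ for all }n\ge N\},
\label{eq:nT}
\end{equation}
and an ARE is a limit of $n_C/n_W$. For the CUSUM test we shall use the growth condition
\begin{equation}
 \sup_{x\in\R}\frac{|G(x)|}{(1+|x|)^{p_0}}<\infty\quad\mbox{for some }p_0<2/D.
\label{eq:growth}
\end{equation}
No such condition is needed for the Wilcoxon test.

\section{Exponential Inequalities for LRD Data}
We write $\rho_n=\rho(n)$, and note that $\rho_n\to0$ and $n\rho_n\to\infty$. We fix $p$ with $\max(2,1/D)<p<2/D$, taking $p>p_0$ when (\ref{eq:growth}) is assumed, and put $p'=p/(p-1)$. The positive constants $c_1,c_2$ may change from line to line, and depend at most on $\rho$, $G$ and $p$.

A vector $v\in\R^n$ is identified with the step function $v(t)=v_{\lceil nt\rceil}$ on $(0,1]$. We denote by $\|\cdot\|_q$ and $\ip\cdot\cdot$ the norm of $L^q=L^q[0,1]$ and the usual pairing. Let $K_n$ and $K$ be the integral operators with kernels
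\[
 k_n(s,t)=\rho(|\lceil ns\rceil-\lceil nt\rceil|)/\rho_n,\qquad k(s,t)=|s-t|^{-D}.
\]
Thus $\rho_nK_n$ is the covariance operator of $\xi=(\xi_1,\ldots,\xi_n)$. Define
\[
 \|g\|=\inf\{\|u\|_2:g=K^{1/2}u\}=\sup\{\ip ug:u\in L^2,\ \ip u{Ku}\le1\},
\]
and $\HH_r=\{g:\|g\|\le r\}$. In terms of Fourier transforms,
\begin{equation}
 \ip u{Ku}=\frac{c_D}{2\pi}\int_\R|\hat u(x)|^2|x|^{D-1}dx,\qquad c_D=\frac{\pi}{\Gamma(D)\cos(\pi D/2)}.
\label{eq:fourier}
\end{equation}
Hence $\|g\|<\infty$ whenever $\int|\hat g(x)|^2|x|^{1-D}dx<\infty$, and in particular for all step functions.

\begin{lemma}\label{le:op}
We have $K_n^{1/2}\to K^{1/2}$ in the norm of bounded operators from $L^2$ to $L^p$, and each $\HH_r$ is compact in $L^p$.
\end{lemma}
\begin{proof}
For $1\le q<1/D$ we have $\sup_s\int_0^1|k_n(s,t)-k(s,t)|^qdt\to0$. Indeed, $k_n\to k$ uniformly on $\{|s-t|\ge\delta\}$ by regular variation, and by Karamata's theorem the rest contributes $O(\delta^{1-qD})$ in the limit. By Young's inequality, a symmetric kernel whose sections have $L^q$ norm at most $a$ defines an operator from $L^{(2q)'}$ to $L^{2q}$ of norm at most $a$.

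With $q=1$ we get $K_n\to K$ in the operator norm of $L^2$. So $K$ is compact and $K_n^{1/2}\to K^{1/2}$ in that norm. With $p<2q<2/D$ we get that $K_n^{1/2}$ and $K^{1/2}$ are uniformly bounded from $L^2$ to $L^{2q}$, because $\|K_n^{1/2}\|^2_{2\to2q}=\|K_n\|_{(2q)'\to2q}$. Both assertions follow by interpolating between $L^2$ and $L^{2q}$.
\end{proof}

Let $\eta$ be a centered Gaussian vector in $\R^n$ with positive variances, whose correlation matrix has no eigenvalue above $\ell$. Theorem~1(i) of Chen, Dafnis and Paouris (2015) states that
\begin{equation}
 E\prod_{i=1}^nf_i(\eta_i)\le\prod_{i=1}^n\big(Ef_i(\eta_i)^\ell\big)^{1/\ell}
\label{eq:cdp}
\end{equation}
for all measurable $f_i\ge0$. This allows us to treat $\eta$ like $N=n/\ell$ independent observations.

\begin{lemma}\label{le:chain}
Let $\eta$ and $N$ be as above and $0<y\le1$. Let $\psi_i(x)=\psi_i(\eta_i,x)$, $0\le x\le1$, be nondecreasing in $x$ with values in $[0,y^{-1/2}]$. Suppose that $\psi_i(0)=0$ a.s., $E\psi_i(1)^2\le1$, and $n^{-1}\sum_iE(\psi_i(x)-\psi_i(x'))^2\le|x-x'|$. Then $S(\lambda,x)=\int_0^\lambda\psi_{\lceil nt\rceil}(x)\,dt$ satisfies
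\[
 P\Big(\sup_{0\le\lambda,x\le1}|S(\lambda,x)-ES(\lambda,x)|>y\Big)\le c_1e^{-c_2Ny^2},
\]
with absolute constants $c_1,c_2$.
\end{lemma}
\begin{proof}
Let $Y=n^{-1}\sum_if_i(\eta_i)$, where $|f_i|\le b$ and $n^{-1}\sum_iEf_i(\eta_i)^2\le v$. From (\ref{eq:cdp}) and $e^x\le1+x+x^2$, $|x|\le1$, we get $Ee^{tN(Y-EY)}\le e^{Nvt^2}$ for $|t|\le1/b$. Therefore
\begin{equation}
 P(|Y-EY|>z)\le2\exp\Big(-N\min\Big(\frac{z^2}{4v},\frac z{2b}\Big)\Big).
\label{eq:bern}
\end{equation}
For $\lambda'\le\lambda$ and $x'\le x$, the increment $S(\lambda,x)-S(\lambda',x')$ has this form with $b=y^{-1/2}$. By convexity of the square we may take $v=\lambda-\lambda'+x-x'$, and the mean of the increment is at most $\sqrt v$.

Let $J$ be the least integer with $2^{1-J}\le y^2/4$. By monotonicity of $S$, the supremum exceeds the maximum over the grid of mesh $2^{-J}$ by at most $y/2$. Round a grid point down to the grids of mesh $2^{-l}$, $0\le l\le J$. This writes $S$ as a sum of one increment for each $l$. At stage $l$ there are at most $4^{l+1}$ possible increments, each with $v\le2^{1-l}$.

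Apply (\ref{eq:bern}) with $z=y2^{-l/8}/25$. These thresholds sum to less than $y/2$. Since $y^{-1/2}\ge2^{l/4}/2$ for $l\le J$, the minimum in (\ref{eq:bern}) is at least $c_2y^22^{l/8}$. The probability is thus at most $\sum_{l\ge0}2\cdot4^{l+1}\exp(-c_2Ny^22^{l/8})$. This gives the claim when $c_2Ny^2\ge1$, and otherwise the claim is trivial.
\end{proof}

We next split $\xi$ into a finite-dimensional part and a less dependent remainder. Let $(u_l)$ be an orthonormal basis of $L^2$, let $\Pi_M$ be the projection on the span of $u_1,\ldots,u_M$, and let $(Z_l)$ be independent standard normal variables. We may assume that $\xi=\sqrt{\rho_n}\sum_lZ_lK_n^{1/2}u_l$. Put
\[
 \zeta=\sqrt{\rho_n}\sum_{l=1}^MZ_lu_l,\qquad m=K_n^{1/2}\zeta,\qquad \delta_M=\|K^{1/2}(I-\Pi_M)\|_{2\to2}^2+\frac1M.
\]
By compactness, $\delta_M\to0$. With $F_u(x)=P(G(\xi_1+u)\le x)$, define
\[
 \Delta_n=\sup_{0\le\lambda\le1,\ x\in\R}\Big|\int_0^\lambda\big(1_{\{G(\xi(t))\le x\}}-F_{m(t)}(x)\big)dt\Big|.
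\]

\begin{lemma}\label{le:red}
For every $M$, all sufficiently large $n$ and all $y>0$,
\[
 P(\Delta_n>y+c_1M\rho_n)\le c_1\exp\Big(-\frac{c_2y^2}{\delta_M\rho_n}\Big).
\]
\end{lemma}
\begin{proof}
We may assume $y\le1$. The vector $\eta=\xi-m$ is independent of $\zeta$, and its covariance operator is $\rho_nK_n^{1/2}(I-\Pi_M)K_n^{1/2}$. By Lemma~\ref{le:op}, the eigenvalues of its covariance matrix are at most $n\rho_n\delta_M$ for large $n$. The numbers $v_i=\Var(m_i)=1-\Var(\eta_i)$ have average at most $c_1M\rho_n$.

Whenever $v_i>1/2$, replace $\eta_i$ by an independent standard normal variable. This affects a proportion of at most $c_1M\rho_n$ of the indices. For large $n$, the correlation matrix of the new vector $\eta$ has no eigenvalue above $2n\rho_n\delta_M$.

Now condition on $\zeta$. The variables $Y_i=G(m_i+\eta_i)$ have continuous distribution functions, whose average we call $\bar F$. Almost surely, $Y_i\le x$ is equivalent to $\bar F(Y_i)\le\bar F(x)$ for all $x$. So Lemma~\ref{le:chain}, with $\psi_i(x)=1_{\{\bar F(Y_i)\le x\}}$ and $N=1/(2\delta_M\rho_n)$, bounds the sequential empirical process of the $Y_i$ centered at its conditional mean. Finally, the total variation distance between $N(m_i,1-v_i)$ and $N(m_i,1)$ is at most $c_1v_i$. Centering at $F_{m_i}$ therefore costs at most $c_1M\rho_n$.
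\end{proof}

The next bound deals with unbounded functions.

\begin{lemma}\label{le:tail}
For all sufficiently large $n$, all $y>0$ and all measurable $R$ with $|R(x)|\le(1+|x|)^p$,
\[
 P\Big(\sup_{\lambda}\Big|\int_0^\lambda\big(R(\xi(t))-ER(\xi_1)\big)dt\Big|>c_1y\Big)\le c_1\exp\Big(-\frac{c_2\min(y^2,y^{2/p})}{\rho_n}\Big).
\]
\end{lemma}
\begin{proof}
After taking positive and negative parts and dividing by a constant, we may assume $R\ge0$ and $ER(\xi_1)^2\le1$. For $\min(R,y^{-1/2})$ the claim is trivial if $y>1$. If $y\le1$, it follows from Lemma~\ref{le:chain} with $\psi_i(x)=x\min(R(\xi_i),y^{-1/2})$ and $1/N=\rho_n\|K_n\|_{2\to2}$.

Put $b=y^{-1/(2p)}$. The remainder satisfies $(R(x)-y^{-1/2})_+\le2^p(1+|x|-b/2)_+^p$. Its contribution is thus at most $2^p(\Lambda^p+E\Lambda^p)$, where $\Lambda=\|(1+|\xi|-b/2)_+\|_p$. We have $E\Lambda^p\le(2/b)^{2p}E(1+|\xi_1|)^{3p}\le c_1y$. By Lemma~\ref{le:op}, $\Lambda$ is a function of $(Z_l)$ with Lipschitz constant at most $c_1\sqrt{\rho_n}$. The Gaussian concentration inequality gives $P(\Lambda>E\Lambda+y^{1/p})\le\exp(-c_2y^{2/p}/\rho_n)$.
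\end{proof}

Let $0<y_n\le1$ with $y_n^2/\rho_n\to\infty$, and let $\Theta$ be a continuous functional on $L^p$. We say that $T_n/y_n$ is {\em governed by} $\Theta$ if it satisfies the large deviation principle with speed $y_n^2/\rho_n$ and rate function
\[
 I(x)=\inf\{\|g\|^2/2:\ \Theta(g)=x\}.
\]
That is, the upper limit of $\rho_ny_n^{-2}\log P(T_n/y_n\in S)$ is at most $-\inf_SI$ for closed $S$, and the lower limit is at least $-\inf_SI$ for open $S$. Here and below, $n$ may run through any sequence of integers tending to infinity.

\begin{lemma}\label{le:ldp}
Suppose that there are measurable functionals $\Theta_n$ on $L^p$ with
\begin{equation}
 y_n^{-1}\Theta_n(y_nK_n^{1/2}u)\to\Theta(K^{1/2}u)
\label{eq:c1}
\end{equation}
uniformly on bounded subsets of $L^2$, and such that for every $\varepsilon>0$
\begin{equation}
 \lim_{M\to\infty}\limsup_{n\to\infty}\frac{\rho_n}{y_n^2}\log P(|T_n-\Theta_n(m)|>\varepsilon y_n)=-\infty.
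\label{eq:c2}
\end{equation}
Then $T_n/y_n$ is governed by $\Theta$.
\end{lemma}
\begin{proof}
For fixed $M$, the Gaussian vector $\zeta/y_n$ satisfies the large deviation principle in the range of $\Pi_M$, with speed $y_n^2/\rho_n$ and rate $\|u\|_2^2/2$.

Let $S$ be closed and $r^2/2<\inf_SI$. The compact set $\Theta(\HH_r)$ has distance more than $2\varepsilon$ from $S$, for some $\varepsilon>0$. By (\ref{eq:c1}), for large $n$ the event $T_n/y_n\in S$ implies $\|\zeta\|_2>ry_n$ or the event in (\ref{eq:c2}). Taking $M$ large gives the upper bound.

Let $S$ be open and $\Theta(K^{1/2}u)\in S$. For suitable $\delta,\varepsilon>0$ and large $n$, the event $\|\zeta/y_n-u\|_2<\delta$ implies $T_n/y_n\in S$ or the event in (\ref{eq:c2}). Once $\|\Pi_Mu-u\|_2<\delta$, its probability is at least $\exp(-(\|u\|_2^2/2+o(1))y_n^2/\rho_n)$. Taking $M$ large gives the lower bound.
\end{proof}

\section{Error Probabilities of the CUSUM Test under Fixed and Local Alternatives}
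We study the statistics under $P_{h_n}$ in the following two cases, both of which include the hypothesis $h_n=0$:
\begin{align}
 &y_n=1,\quad h_n\to h\in[0,\infty);\label{eq:F}\\
 &y_n\to0,\quad y_n^2/\rho_n\to\infty,\quad h_n/y_n\to c\in[0,\infty).\label{eq:L}
\end{align}
In both cases $\rho_n$ and $1/n$ are $o(y_n)$. Put $w_\lambda=\lambda-1_{[0,\lambda]}$ and $\phi_\tau(\lambda)=\min(\lambda,\tau)-\lambda\tau$, so that
\[
 \int_0^\lambda\!\!\int_\lambda^1\big(g(t)-g(s)+h1_{\{s\le\tau<t\}}\big)\,dt\,ds=\ip{w_\lambda}g+h\phi_\tau(\lambda).
\]
For a function $R$ we write $\bar R(u)=ER(\xi_1+u)$. We introduce the functionals
\begin{align*}
 C(g,h)&=\max_{0\le\lambda\le1}\big(\ip{w_\lambda}{\bar G\circ g}+h\phi_\tau(\lambda)\big),\\
 C^\circ(g,c)&=\max_{0\le\lambda\le1}\big(a_C\ip{w_\lambda}g+c\,b_C\phi_\tau(\lambda)\big),
\end{align*}
where $a_C=a_1$ and $b_C=1$.

\begin{theorem}\label{th:cusum}
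Assume (\ref{eq:growth}). Under $P_{h_n}$, the sequence $C_n/y_n$ is governed by $C(\cdot,h)$ in case (\ref{eq:F}), and by $C^\circ(\cdot,c)$ in case (\ref{eq:L}).
\end{theorem}
\begin{proof}
We apply Lemma~\ref{le:ldp} with $\Theta_n=C(\cdot,h_n)$. The function $\bar G$ is smooth, $\bar G'(0)=a_1$, and
\[
 |\bar G(u)-\bar G(0)-a_1u|\le c_1(u^2+|u|^p).
\]
Thus $g\mapsto\bar G\circ g$ is continuous from $L^p$ to $L^1$, and $C$ is jointly continuous. Together with Lemma~\ref{le:op}, this gives (\ref{eq:c1}) in case (\ref{eq:F}). In case (\ref{eq:L}) we use the displayed inequality, Lemma~\ref{le:op} and $\ip{w_\lambda}1=0$.

To prove (\ref{eq:c2}), note that $C_n=\max_\lambda(\ip{w_\lambda}{G\circ\xi}+h_n\phi_{[n\tau]/n}(\lambda))$. Hence
\[
 |C_n-C(m,h_n)|\le2\sup_\lambda\Big|\int_0^\lambda\big(G(\xi(t))-\bar G(m(t))\big)dt\Big|+\frac{h_n}n.
\]
Write $G=G_A+R_A$, where $G_A=A-\int_{-A}^A1_{\{G\le x\}}dx$ is $G$ truncated at $\pm A$. As $p>p_0$, we have $|R_A(x)|\le\varepsilon_A(1+|x|)^p$ with $\varepsilon_A\to0$ for $A\to\infty$. It follows that $|\bar R_A(u)-\bar R_A(0)|\le c_1\varepsilon_A(|u|+|u|^p)$. The last supremum is therefore at most
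\[
 2A\Delta_n+\sup_\lambda\Big|\int_0^\lambda\big(R_A(\xi(t))-\bar R_A(0)\big)dt\Big|+c_1\varepsilon_A\big(\|\zeta\|_2+\|\zeta\|_2^p\big).
\]
Let $\varepsilon,B>0$. By Lemma~\ref{le:tail} and the large deviation principle for $\zeta/y_n$, we can choose $A$, independently of $M$, so that for large $n$ each of the last two terms exceeds $\varepsilon y_n$ with probability at most $\exp(-By_n^2/\rho_n)$. By Lemma~\ref{le:red}, the same holds for the first term once $M$ is large.
\end{proof}

\section{Error Probabilities of the Wilcoxon Change-Point Test under Fixed and Local Alternatives}
Let $Z,Z'$ be independent standard normal variables, and put
\[
 \Psi(u,v,h)=P\big(G(Z+u)\le G(Z'+v)+h\big)-\frac12.
\]
The functionals for the Wilcoxon test are
\begin{align*}
 W(g,h)&=\max_{0\le\lambda\le1}\int_0^\lambda\!\!\int_\lambda^1\Psi\big(g(s),g(t),h1_{\{s\le\tau<t\}}\big)\,dt\,ds,\\
 W^\circ(g,c)&=\max_{0\le\lambda\le1}\big(a_W\ip{w_\lambda}g+c\,b_W\phi_\tau(\lambda)\big),
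\end{align*}
where $a_W=-\int J_1\,dF$ and $b_W=\int f^2(x)\,dx$.

\begin{theorem}\label{th:wil}
Under $P_{h_n}$, the sequence $W_n/y_n$ is governed by $W(\cdot,h)$ in case (\ref{eq:F}). If $F$ has a square integrable density, it is governed by $W^\circ(\cdot,c)$ in case (\ref{eq:L}).
\end{theorem}
\begin{proof}
Take $\Theta_n=W(\cdot,h_n)$. Differentiating the normal densities shows that the first and second derivatives of $\Psi$ in $(u,v)$ are bounded, uniformly in $h$. Since $F$ is continuous, dominated convergence shows that $\Psi$ and these derivatives are continuous in $h$. So $W$ is jointly continuous, and (\ref{eq:c1}) holds in case (\ref{eq:F}).

At the origin, $\Psi$ vanishes and its gradient in $(u,v)$ is $(-a_W,a_W)$. Hence, as $h\to0$,
\[
 |\Psi(u,v,h)-\Psi(0,0,h)-a_W(v-u)|\le o(1)(|u|+|v|)+c_1(u^2+v^2).
\]
If $f$ is square integrable, $G(Z)-G(Z')$ has a continuous density whose value at $0$ is $b_W$. Thus
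\begin{equation}
 \Psi(0,0,h)\sim b_Wh,
\label{eq:drift}
\end{equation}
and (\ref{eq:c1}) follows in case (\ref{eq:L}).

For (\ref{eq:c2}), take $\mu=0$ and fix $k$. Let $Q_1(x)$ and $Q_2(x)$ be the sums of $n^{-1}1_{\{X_i\le x\}}$ over $i\le k$ and over $i>k$. Define $Q_1^*$ and $Q_2^*$ in the same way from $n^{-1}F_{m_i}(x-h_n1_{\{i>[n\tau]\}})$. Integration by parts gives
\[
 \int Q_1\,dQ_2-\int Q_1^*\,dQ_2^*=\int(Q_1-Q_1^*)\,dQ_2-\int(Q_2-Q_2^*)\,dQ_1^*.
\]
The points $k$ and $[n\tau]$ cut the indices into at most three blocks. Each block contributes at most $2\Delta_n$ to $\sup|Q_1-Q_1^*|+\sup|Q_2-Q_2^*|$.

After subtraction of $k(n-k)/(2n^2)$, the first integral on the left is the $k$-th term in $W_n$. The second is then the double integral in $W(m,h_n)$ at $\lambda=k/n$, with $[n\tau]/n$ in place of $\tau$. As $|\Psi|\le1/2$, we obtain
\[
 |W_n-W(m,h_n)|\le6\Delta_n+c_1/n,
\]
and Lemma~\ref{le:red} gives (\ref{eq:c2}).
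\end{proof}

These theorems determine the power of both tests at small levels. In the setting of either theorem, let $\Theta^0$ govern $T_n/y_n$ under $P_0$, and let $\Theta$ govern it under $P_{h_n}$. Put
\begin{equation}
 U(r)=\max_{g\in\HH_r}\Theta^0(g),\qquad V(r)=\min_{g\in\HH_r}\Theta(g).
\label{eq:UV}
\end{equation}
Both functions are continuous, because $\HH_r=r\HH_1$ and $\HH_1$ is compact. Moreover $U$ is nondecreasing with $U(0)=0$, and $V$ is nonincreasing and nonnegative.

\begin{corollary}\label{co:power}
Let $r,r'\in[0,\infty)$, $\liminf\beta_n>0$, and
\[
 \frac{2\rho_n}{y_n^2}\log\frac1{\alpha_n}\to r^2,\qquad\frac{2\rho_n}{y_n^2}\log\frac1{1-\beta_n}\to r'^2.
\]
For large $n$, the power at $h_n$ of the test of level $\alpha_n$ is at least $\beta_n$ if $U(r)<V(r')$, and is less than $\beta_n$ if $U(r)>V(r')$.
\end{corollary}
\begin{proof}
Suppose $U(r)<x<V(r')$. These inequalities persist for slightly larger $r,r'$. The large deviation upper bounds then give $P_0(T_n\ge xy_n)\le\alpha_n$ and $P_{h_n}(T_n\le xy_n)\le1-\beta_n$ for large $n$.

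Suppose $V(r')<x<U(r)$. Then $r>0$, and $x<U(r)$ persists for slightly smaller $r$. The lower bound gives $P_0(T_n>xy_n)>\alpha_n$, so the critical value exceeds $xy_n$. If $r'>0$, the same argument gives $P_{h_n}(T_n<xy_n)>1-\beta_n$. If $r'=0$, this holds because $T_n/y_n\to\Theta(0)=V(0)$ in probability.
\end{proof}

\section{ARE of the Two Tests for Small Levels}
For a shift of fixed height $h$, the functions in (\ref{eq:UV}) are
\[
 U_T(r)=\max_{\|g\|\le r}T(g,0),\qquad V_T(r,h)=\min_{\|g\|\le r}T(g,h).
\]
Corollary~\ref{co:power} leads us to the equation
\begin{equation}
 U_T(r)=V_T(\theta r,h),
\label{eq:root}
\end{equation}
where $\theta\ge0$ compares the two error probabilities. Since $U_T(0)=0<V_T(0,h)$ for $h>0$, every solution is positive. The following theorem is our main result.

\begin{theorem}\label{th:are}
Let $(\xi_i)_{i\ge1}$ be a stationary standard Gaussian process satisfying (\ref{eq:acf}) with $0<D<1$. Let $G$ be measurable and satisfy (\ref{eq:growth}), and let $F$ be continuous.

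{\rm(a)} Suppose that $F$ has a square integrable density, $a_1\ne0$ and $\int J_1\,dF\ne0$. Let $0<\alpha_0<\beta_0<1$ and $A>0$. Then
\[
 \lim_{h\to0}\ \sup_{0<\alpha\le\alpha_0,\ \beta_0\le\beta\le1-\alpha^A}\Big|\frac{n_C(\alpha,\beta,h)}{n_W(\alpha,\beta,h)}-e_0\Big|=0.
\]

{\rm(b)} Fix $h>0$ and $\theta\in[0,\infty)$, and suppose that (\ref{eq:root}) has exactly one solution $r_T$, for $T=C,W$. Let $\alpha\to0$, with $\beta$ bounded away from $0$ and $\log(1-\beta)/\log\alpha\to\theta^2$. Then
\begin{equation}
 \rho(n_T)\sim\frac{r_T^2}{2\log(1/\alpha)},\qquad\frac{n_C}{n_W}\to e(h,\theta):=\Big(\frac{r_W}{r_C}\Big)^{2/D}.
\label{eq:are}
\end{equation}

{\rm(c)} If $G$ is monotone and $0<h<\sup G-\inf G$, then (\ref{eq:root}) has exactly one solution for each $\theta$ and both tests. If in addition $F$ has a square integrable density, then $e(h,\theta)\to e_0$ as $h\to0$.

The assertions about $r_W$ and $n_W$ alone in {\rm(b)} and {\rm(c)} hold without (\ref{eq:growth}).
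\end{theorem}

\begin{remark}{\rm
(i) For a single pair $(\alpha,\beta)$, part (a) is the formula of Dehling, Rooch and Taqqu (2017), who assume a bounded density and do not need (\ref{eq:growth}). Section~\ref{se:heavy} shows that the uniformity fails without a growth condition.
\\[1mm]
(ii) A fixed power corresponds to $\theta=0$, and $e(h,0)$ is the Bahadur efficiency. In this case the right-hand side of (\ref{eq:root}) is $\tau(1-\tau)h$ for the CUSUM test and $\tau(1-\tau)\Psi(0,0,h)$ for the Wilcoxon test. Equal error probabilities correspond to $\theta=1$.
\\[1mm]
(iii) Part (b) requires neither a density nor any assumption on Hermite ranks.
\\[1mm]
(iv) We do not treat the case where $1-\beta$ vanishes faster than every power of $\alpha$.
}\end{remark}

\begin{proof}[Proof of Theorem~\ref{th:are}]
We start with (b). Put $z=\sqrt{2\log(1/\alpha)}$ and $y=1$. Since $\rho_n\to0$ and $\rho_{n+1}/\rho_n\to1$, there are integers $\nu\to\infty$ with $\rho(\nu)\sim r_T^2y^2/z^2$. The function $U_T(r)-V_T(\theta r,h)$ is negative for $r<r_T$ and positive for $r>r_T$.

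Let $0<\varepsilon<1$. For $n=[(1-\varepsilon)\nu]$, the quantity $z\sqrt{\rho_n}/y$ tends to $r=r_T(1-\varepsilon)^{-D/2}>r_T$. By Corollary~\ref{co:power} with $r'=\theta r$, the power is eventually below $\beta$. On the other hand, $\sup_{k\ge n}\rho(k)\sim\rho(n)$. So for any choice of $n\ge(1+\varepsilon)\nu$, all limit points of $z\sqrt{\rho_n}/y$ lie in $[0,r_T)$. Applying the corollary along subsequences, we see that eventually the power is at least $\beta$ for all these $n$. Hence $n_T\sim\nu$, and
\begin{equation}
 \rho(n_T)\sim r_T^2y^2/z^2.
\label{eq:size}
\end{equation}
Thus $\rho(n_W)/\rho(n_C)\to(r_W/r_C)^2$, and regular variation gives (\ref{eq:are}).

For (a), it suffices to consider sequences of admissible $(\alpha,\beta,h)$ along which $h\to0$ and $\alpha$, $\beta$ and $\log(1-\beta)/\log\alpha$ converge. Call the last limit $\theta^2$; it is at most $A$.

Suppose first that $\alpha\to0$. We repeat the argument above with $y=h$, which is case (\ref{eq:L}) with $c=1$. Put
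\[
 \sigma=\max_{g\in\HH_1}\max_\lambda\ip{w_\lambda}g>0,\qquad v(r)=\min_{g\in\HH_r}\max_\lambda\big(\ip{w_\lambda}g+\phi_\tau(\lambda)\big).
\]
As $\HH_r$ is symmetric, (\ref{eq:UV}) becomes $U(r)=|a_T|\sigma r$ and $V(r)=b_Tv(|a_T|r/b_T)$. The equation $\sigma r=v(\theta r)$ has a unique solution $r_0>0$. So $U(r)=V(\theta r)$ has the unique solution $r_T=r_0b_T/|a_T|$. Now (\ref{eq:size}) gives $n_C/n_W\to(|a_C|b_W/|a_W|)^{2/D}=e_0$.

Suppose next that $\alpha\to\alpha_*>0$. Then $\beta\to\beta_*\in(\alpha_*,1)$, and we follow Dehling, Rooch and Taqqu (2017). Let $\kappa=2/((1-D)(2-D))$ and $s_n=\sqrt{\kappa\rho_n}$, and let $B_H$ be standard fractional Brownian motion with $H=1-D/2$. Their Theorems~2.1 and~3.1, combined with (\ref{eq:drift}), state the following. If $h_n/s_n\to c\in[0,\infty)$, then $T_n/(|a_T|s_n)$ converges in distribution to $Y(cb_T/|a_T|)$, where
\[
 Y(t)=\max_\lambda\big(B_H(\lambda)-\lambda B_H(1)+t\phi_\tau(\lambda)\big).
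\]

The fractional bridge has full support among continuous functions vanishing at $0$ and $1$. So the distribution function of $Y(t)$ is positive and strictly increasing on $(0,\infty)$. It is continuous there, being log-concave. Also $Y(0)>0$ a.s., by the law of the iterated logarithm. Hence $Y(0)$ has a unique upper $\alpha_*$-quantile $q>0$. The function $\psi(t)=P(Y(t)>q)$ is continuous, and by full support it increases strictly from $\alpha_*$ to $1$.

The power therefore tends to $\psi(cb_T/|a_T|)$ when $h/s_n\to c$. It tends to $1$ when $h/s_n\to\infty$, because $T_n$ is nondecreasing in $h$. Arguing with $(1\pm\varepsilon)\nu$ as before, we get $s_{n_T}\sim hb_T/(|a_T|\psi^{-1}(\beta_*))$. Again $n_C/n_W\to e_0$, which proves (a).

For (c), we may assume that $G$ is increasing, by replacing $\xi$ with $-\xi$. It is then strictly increasing, as $F$ is continuous. Both $\bar G(v)-\bar G(u)$ and $\Psi(u,v,0)$ are strictly increasing in $v$ and strictly decreasing in $u$. Let $U_T(r)$ be attained at $g$ and $\lambda\in(0,1)$; if $U_T(r)=0$, take $g=0$. Then $T(g+\varepsilon w_\lambda,0)>U_T(r)$ for all $\varepsilon>0$. Since $\|w_\lambda\|<\infty$, the function $U_T$ is strictly increasing, and (\ref{eq:root}) has at most one solution.

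Taking for $g$ large multiples of $w_{1/2}$, we find
\[
 U_C(\infty)\ge\tfrac14(\sup G-\inf G)>V_C(0,h),\qquad U_W(\infty)=\tfrac18>V_W(0,h).
\]
The last inequality uses $P(G(Z)-G(Z')>h)>0$. So a solution exists. Finally, $a_1$ and $a_W=E(\xi_1F(G(\xi_1)))$ are positive, so the last claim in (c) follows from (a) and (b).
\end{proof}

\section{ARE of the Two Tests for Gaussian Data}
In this section $G(x)=x$, the power is fixed, and $e(h)=e(h,0)$. Let $\Phi$ be the standard normal distribution function. We now have $\Psi(u,v,h)=\Psi(v-u+h)$, where $\Psi(x)=\Phi(x/\sqrt2)-1/2$. Direct integration gives
\[
 \sigma^2(\lambda):=\ip{w_\lambda}{Kw_\lambda}=\kappa\lambda(1-\lambda)\big(\lambda^{1-D}+(1-\lambda)^{1-D}-1\big).
\]
This is maximal only at $\lambda=1/2$, so $\sigma^2=\kappa(2^D-1)/4$. Write $w=w_{1/2}$. By the Cauchy--Schwarz inequality, $\ip{w_\lambda}g=\sigma$ with $g\in\HH_1$ holds only for $\lambda=1/2$ and $g=g_*:=Kw/\sigma$.

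The function $g_*$ is continuous and antisymmetric about $1/2$. For $0\le x\le1$, the value $g_*((1+x)/2)$ is a fixed positive multiple of
\[
 \gamma(x)=2x^{1-D}+(1-x)^{1-D}-(1+x)^{1-D}\ge0.
\]
Equation (\ref{eq:root}) now reads
\begin{equation}
 r_C=\tau(1-\tau)h/\sigma,\qquad U_W(r_W)=\tau(1-\tau)\Psi(h).
\label{eq:rg}
\end{equation}
With $S,S'$ independent and uniform on $[0,1]$, define
\begin{align*}
 \chi_D&=\frac{E\big((\gamma(S)+\gamma(S'))^3\big)}{\big(E(\gamma(S)+\gamma(S'))\big)^3},\\
 e_\infty&=\left(\frac{8\,(2^D-1)\,\Gamma(D)\cos(\pi D/2)}{4^D\pi D(1-D)(2-D)\,\Gamma(\frac{1+D}2)^2}\right)^{1/D}.
\end{align*}
Note that $\chi_D>1$, by Jensen's inequality.

\begin{theorem}\label{th:gauss}
Let the noise be a stationary standard Gaussian process satisfying (\ref{eq:acf}) with $0<D<1$.

{\rm(a)} If $\tau=1/2$, then $1<e(h)\le e_\infty$ for all $h>0$, and $e(h)\to e_\infty$ as $h\to\infty$.

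{\rm(b)} For every $\tau\in(0,1)$, as $h\to0$,
\[
 e(h)=1+\frac{16\tau^2(1-\tau)^2\chi_D-1}{6D}\,h^2+o(h^2).
\]

{\rm(c)} Let $\tau=1/2$ and let $(\xi_i)$ be fractional Gaussian noise. Let $n_*$ be the sample size, in the sense of (\ref{eq:nT}), needed by an arbitrary sequence of level $\alpha$ tests. Then $\limsup_{\alpha\to0}n_C/n_*\le e_\infty$ for all $h>0$ and $0<\beta<1$.
\end{theorem}

\begin{remark}{\rm
(i) For $D=0.8,\ 0.6,\ 0.4,\ 0.2$, the constant $e_\infty$ is approximately $1.03,\ 1.17,\ 1.91,\ 29.1$. It tends to infinity as $D\to0$. By (a) and (c), for fractional Gaussian noise and a central change, the Bahadur efficiency of the Wilcoxon test relative to the best possible test tends to $1$ as $h\to\infty$.
\\[1mm]
(ii) The gain has a simple explanation. The most likely false alarm of the CUSUM test has the continuous shape $g_*$, whereas a real change is a step. Since $\Psi$ is concave on $[0,\infty)$, the Wilcoxon statistic scores a step higher than such a curve with the same difference of means.
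\\[1mm]
(iii) The position of the change matters. For small $h$, the Wilcoxon test is better if $4\tau(1-\tau)>\chi_D^{-1/2}$ and worse if the opposite strict inequality holds. If $\tau\ne1/2$, then $r_W$ stays bounded in (\ref{eq:rg}), so $e(h)\to0$ as $h\to\infty$.
}\end{remark}

The proof uses two lemmas. The first is a rearrangement inequality, which we need because $\Psi$ is concave on a half-line only.

\begin{lemma}\label{le:rearr}
If $\|g\|<\infty$ and $0<\lambda<1$, then
\[
 \int_0^\lambda\!\!\int_\lambda^1(g(t)-g(s))_+\,dt\,ds\le\sigma(\lambda)\|g\|.
\]
\end{lemma}
\begin{proof}
Let $u_-(s)=\int_\lambda^11_{\{g(t)>g(s)\}}dt$ for $s\le\lambda$, and $u_+(t)=\int_0^\lambda1_{\{g(t)>g(s)\}}ds$ for $t>\lambda$, both extended by zero. The left-hand side equals $\ip ug$ with $u=u_+-u_-$. It suffices to show that $\ip u{Ku}\le\sigma^2(\lambda)$.

We have $u_-\le1-\lambda$ and $u_+\le\lambda$, and both functions have the same integral $v\le\lambda(1-\lambda)$. For $0<x<v$, put
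\[
 a(x)=\inf\Big\{s:\int_0^su_-\ge x\Big\},\qquad b(x)=\sup\Big\{t:\int_t^1u_+\ge x\Big\}.
\]
These maps carry Lebesgue measure on $(0,v)$ to the measures with densities $u_-$ and $u_+$. Hence $\ip u{Ku}$ is the integral over $(0,v)^2$ of
\begin{equation}
 k(a(x),a(x'))+k(b(x),b(x'))-k(a(x),b(x'))-k(a(x'),b(x)).
\label{eq:four}
\end{equation}

Let $a_0(x)=x/(1-\lambda)$ and $b_0(x)=1-x/\lambda$ be the corresponding maps for $w_\lambda$. The bounds on $u_\pm$ give
\begin{gather*}
 |a(x)-a(x')|\ge|a_0(x)-a_0(x')|,\qquad|b(x)-b(x')|\ge|b_0(x)-b_0(x')|,\\
 a_0\le a\le\lambda\le b\le b_0.
\end{gather*}
So (\ref{eq:four}) does not decrease when $(a,b)$ is replaced by $(a_0,b_0)$. For $x<x'<\lambda(1-\lambda)$ we have $a_0(x)<a_0(x')<b_0(x')<b_0(x)$. After the replacement, the first term in (\ref{eq:four}) thus dominates the third, and the second dominates the fourth. We may therefore enlarge the domain of integration to $(0,\lambda(1-\lambda))^2$, and the integral becomes $\sigma^2(\lambda)$.
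\end{proof}

\begin{lemma}\label{le:green}
Let $\omega^{-2}=4^Dc_DD\,\Gamma(\frac{1+D}2)^2$. Then $\|w\|=\omega$, and $\|g\|\ge\omega$ for every $g$ with $g(t)-g(s)\ge1$ for almost all $s<1/2<t$.
\end{lemma}
\begin{proof}
We use the Green function of the operator with Fourier multiplier $|x|^{1+D}$ on $(0,1)$, with pole $1/2$. By the formula of Blumenthal, Getoor and Ray (1961), in the form given by Bucur (2016, Theorems~3.1--3.3), it vanishes outside $(0,1)$ and equals
\[
 Q(t)=\frac{1}{2^{1+2D}\Gamma(\frac{1+D}2)^2}\int_0^{1-x^2}\frac{v^{(D-1)/2}}{\sqrt{x^2+v}}\,dv,\qquad x=2t-1,
\]
inside. The operator maps $Q$ to the point mass at $1/2$, as a distribution on $(0,1)$. The formula shows that $Q$ is symmetric about $1/2$ and decreasing on $[1/2,1]$, and that $Q(1/2)=c_D\omega^2$. It is absolutely continuous, with $|Q'(t)|\le c_1(|x|^{D-1}+(1-x^2)^{(D-1)/2})$. Since $p>1/D$, the function $u=-Q'/c_D$ belongs to $L^{p'}$.

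By (\ref{eq:fourier}), the derivative of $Ku$ on $(0,1)$ is the point mass at $1/2$. As $Ku$ is antisymmetric, $Ku=w$. Thus $\ip u{Ku}=\ip uw=\int_{1/2}^1u=\omega^2$.

The form $\ip\cdot{K\cdot}$ is continuous on $L^{p'}$, and $\HH_r\subset L^p$. Approximating $u$ in $L^{p'}$ by elements of $L^2$, we obtain $\ip vw\le\omega\ip v{Kv}^{1/2}$ for $v\in L^2$, and $\ip ug\le\omega\|g\|$ when $\|g\|<\infty$. The first inequality gives $\|w\|\le\omega$. For $g$ as in the lemma, the signs of $u$ give $\ip ug\ge\int_{1/2}^1u=\omega^2$. Hence $\|g\|\ge\omega$, and this applies to $g=w$ as well.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:gauss}]
Write $\nabla g(s,t)=g(t)-g(s)$. Double integrals are over $[0,\lambda]\times[\lambda,1]$. Inserting the values of $\sigma$ and $\omega$ shows that $e_\infty=(4\sigma\omega)^{2/D}$.

(a) Let $r>0$, $g\in\HH_r$, $0<\lambda<1$ and $v=\lambda(1-\lambda)$. The function $\Psi$ is increasing, vanishes at $0$, and is strictly concave on $[0,\infty)$. Jensen's inequality and Lemma~\ref{le:rearr} give
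\[
 \iint\Psi(\nabla g)\le\iint\Psi((\nabla g)_+)\le v\Psi(\sigma r/v)\le\tfrac14\Psi(4\sigma r).
\]
Equality throughout would force $\lambda=1/2$ and $\nabla g=4\sigma r$ almost everywhere. Then $g$ would be a step function with a jump, and also $\ip wg=\sigma r$, so that $g=rg_*$ would be continuous. This is impossible. As the maximum defining $U_W$ is attained, $U_W(r)<\Psi(4\sigma r)/4$. By (\ref{eq:rg}), $r_W>h/(4\sigma)=r_C$, that is, $e(h)>1$.

Next, $W(hw,0)\ge\Psi(h)/4$ shows that $r_W\le h\omega$, and so $e(h)\le e_\infty$. For the limit, let $U_W(r_W)$ be attained at $g_h$ and $\lambda_h$, and put $\Psi^c=1/2-\Psi$. Then (\ref{eq:rg}) becomes
\[
 \tfrac12\big(\tfrac14-\lambda_h(1-\lambda_h)\big)+\iint\Psi^c(\nabla g_h)=\tfrac14\Psi^c(h).
\]
Hence $\lambda_h\to1/2$ as $h\to\infty$. For $0<\varepsilon<1$, the part of the rectangle where $\nabla g_h\le(1-\varepsilon)h$ has measure at most $\Psi^c(h)/\Psi^c((1-\varepsilon)h)$, which tends to $0$.

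Take a sequence $h\to\infty$ along which $r_W/h$ tends to its lower limit $\ell$, and $g_h/h$ converges in $L^2$. This is possible by compactness. The limit $g$ lies in $\HH_\ell$ and satisfies $g(t)-g(s)\ge1$ for almost all $s<1/2<t$. Lemma~\ref{le:green} gives $\ell\ge\omega$, so $e(h)\to e_\infty$.

(b) Write $2\sqrt\pi\,\Psi(x)=x-R(x)$. Then $R\ge0$ on $[0,\infty)$, $|R(x)|\le c_1x^2$, and $R(x)\sim x^3/12$ at $0$. For $\lambda=1/2$, the function $\nabla g_*$ is bounded and nonnegative, with $\iint\nabla g_*=\sigma$ and $\iint(\nabla g_*)^3=\chi_D(4\sigma)^3/4$. Taking $g=rg_*$, we get as $r\to0$
\begin{equation}
 2\sqrt\pi\,U_W(r)\ge\sigma r-\frac{\chi_D(4\sigma r)^3}{48}+o(r^3).
\label{eq:exp}
\end{equation}

Let $U_W(r)$ be attained at $rg_r$ and $\lambda_r$, where $g_r\in\HH_1$. By (\ref{eq:exp}) and the quadratic bound on $R$, we have $\ip{w_{\lambda_r}}{g_r}\to\sigma$. Compactness and uniqueness of the maximizer give $\lambda_r\to1/2$ and $g_r\to g_*$ in $L^2$. By Lemma~\ref{le:rearr},
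\[
 2\sqrt\pi\,U_W(r)\le\sigma r-\iint R\big(r(\nabla g_r)_+\big).
\]
Fatou's lemma, applied to $r^{-3}R(r(\nabla g_r)_+)$, shows that (\ref{eq:exp}) is an equality.

With $x=4\sigma r_W$ and $t=4\tau(1-\tau)$, equation (\ref{eq:rg}) now reads
\[
 x-\chi_Dx^3/12+o(x^3)=t(h-h^3/12)+o(h^3).
\]
Thus $r_W/r_C=x/(th)=1+(t^2\chi_D-1)h^2/12+o(h^2)$. Raising this to the power $2/D$ proves (b).

(c) For fractional Gaussian noise, $\rho_n\sim n^{-D}/\kappa$, and $\Var\ip u\xi=n^{-D}\ip u{Ku}/\kappa$ for all $u\in\R^n$. Let $n$ be even. The mean vector under $P_h$ differs by $hw$ from the constant mean $\mu+h/2$, which belongs to the hypothesis. The Mahalanobis distance between these two Gaussian laws is
\[
 \sup_{0\ne u\in\R^n}\frac{h\ip uw}{(\Var\ip u\xi)^{1/2}}\le h\omega\sqrt{\kappa n^D}.
\]
By the Neyman--Pearson lemma, level $\alpha$ and power $\beta$ require this distance to be at least $\Phi^{-1}(1-\alpha)+\Phi^{-1}(\beta)$. Hence $\kappa n_*^D\ge(2+o(1))\log(1/\alpha)/(h\omega)^2$. By (\ref{eq:are}) and (\ref{eq:rg}), $\kappa n_C^D\sim2\log(1/\alpha)(4\sigma/h)^2$. This proves (c).
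\end{proof}

\section{ARE of the Two Tests for Heavy Tailed Data}\label{se:heavy}
We finally show that the exponent $2/D$ in (\ref{eq:growth}) cannot be increased. Beyond it, a single large observation is a more likely cause of a false alarm of the CUSUM test than a slow excursion of the whole process. We leave the borderline case open.

\begin{theorem}\label{th:heavy}
Let $G$ be monotone with $E(G^2(\xi_1))<\infty$, and let $F$ be continuous. Suppose that, for some $p_1>2/D$, we have $|G(x)|\ge|x|^{p_1}$ for all large positive $x$ or for all large negative $x$. Then $n_C/n_W\to\infty$ as $\alpha\to0$, for all $h>0$ and $0<\beta<1$.
\end{theorem}
\begin{proof}
Theorem~\ref{th:are}(b) and (c) give $n_W=(\log(1/\alpha))^{1/D+o(1)}$. The null distribution of $C_n$ is unchanged if $G(x)$ is replaced by $G(-x)$ or, by time reversal, by $-G(x)$. So we may assume that $G$ increases and $G(x)\ge x^{p_1}$ for large $x$.

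Choose $2/p_1<\delta<D$, and condition on $\xi_n=z\in[n^{\delta/2},n^{\delta/2}+1]$. Stationarity and $\rho(k)\to0$ imply $\sup_{k\ge1}|\rho(k)|<1$. So the conditional probability that some $\xi_i$ with $i<n$ exceeds $z$ is at most $ne^{-c_2z^2}\to0$. For $i\le n/2$, the conditional mean $\rho(n-i)z$ of $\xi_i$ tends to $0$ uniformly, and its conditional variance tends to $1$. The proportion of these $i$ with $\xi_i\le0$ thus has conditional mean tending to $1/2$. It is therefore at least $1/4$ with probability at least $1/3-o(1)$.

When this happens and no $\xi_i$ exceeds $z$, the term $k=n-1$ gives $C_n\ge(G(z)-G(0))/(9n)$. With $x_n=n^{\delta p_1/2-1}/10\to\infty$, we conclude that
\[
 P_0(C_n>x_n)\ge\tfrac14P\big(n^{\delta/2}\le\xi_n\le n^{\delta/2}+1\big)\ge\exp(-n^\delta)
\]
for large $n$. Let $n$ be the largest integer with $n^\delta<\log(1/\alpha)$. Then the critical value exceeds $x_n$. Under $P_h$, however, $C_n\le h+n^{-1}\sum_i|G(\xi_i)|$ is bounded in probability, so the power tends to $0$. Hence $n_C\ge(\log(1/\alpha))^{1/\delta}$ for small $\alpha$. As $\delta<D$, the theorem follows.
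\end{proof}

\begin{example}{\rm
Dehling, Rooch and Taqqu (2017) consider standardized Pareto$(3,1)$ noise, for which $G$ is an affine function of $\Phi(x)^{-1/3}$. For $D=0.6$ they find $e_0\approx26.7$. Theorem~\ref{th:heavy} applies to this noise. However small the shift, the ratio $n_C/n_W$ is unbounded as the level decreases.
}\end{example}

\end{document}
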